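# Predictive Inference in Linear Mixed Models When No Unit Is Precise Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Bayes (EB) predictive density estimation under Kullback–Leibler (KL) loss in linear mixed models with $d\ge2$ random effects per unit. For scalar effects, Mukherjee and Yano [2025] estimate the predictive risk of a unit by borrowing from *donors*, units whose past is as informative as its past and future combined. We ask whether units that are each precise only in some directions can jointly replace a donor.

For risk estimation they can. An identity that removes randomly oriented Gaussian noise gives an exactly unbiased, root-$n$ estimate of the KL risk of every proper Bayes predictive density. Up to a boundary case, we characterize the full-rank designs for which unbiased estimates exist.

For prediction there is a price. Suppose that in its weakest direction every unit has at most a fraction $\rho\in(0,1)$ of the information required of a donor. Over random-effect laws with bounded $p$-th moment, no method has regret smaller than $n^{-\min\{1/(2-\rho),\,p/(p+d)\}+o(1)}$. An explicit estimator attains this rate when units of strength $\rho$ supply every direction.

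**Keywords:** Empirical Bayes; Kullback–Leibler loss; Linear mixed models; Minimax regret; Predictive density estimation; Unbiased risk estimation.

## 1 Introduction

We consider prediction in a linear mixed model (LMM) in which each unit carries a vector of random effects. The fixed effects and noise variances are taken as known. After centering and scaling, the past observations are

$$X_i=U_i\gamma_i+\epsilon_i\in\mathbb R^{K_i},\qquad i=0,1,\dots,n. \tag{1}$$

The effects $\gamma_i\in\mathbb R^d$, $d\ge2$, are i.i.d. from an unknown law $g$. Units are predicted one at a time, and the current target is labelled $0$. Its future observations are

$$Y=V\gamma_0+\tilde\epsilon\in\mathbb R^{\tilde K},\qquad V\ne0. \tag{2}$$

The noise vectors are standard normal, independent of each other and of the effects. The covariates $U_i,V$ are observed. They are either fixed or independent of the effects and the noise.

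A predictive density estimate (prde) $\hat p(y;\boldsymbol X)$ may use all of $\boldsymbol X=(X_0,\dots,X_n)$. With $\phi$ the standard normal density, its KL risk is

$$R(g,\hat p)=\mathbb E\log\frac{\phi(Y-V\gamma_0)}{\hat p(Y;\boldsymbol X)}.$$

Let $\hat p^h(y\mid X_0)$ be the Bayes prde under a proper prior $h$. The oracle rule $\hat p^g$ minimizes the risk. The regret and the minimax regret are

$$\mathrm{Reg}(g,\hat p)=R(g,\hat p)-R(g,\hat p^g),\qquad \mathrm{Reg}_n(\mathcal G)=\inf_{\hat p}\sup_{g\in\mathcal G}\mathrm{Reg}(g,\hat p).$$

The design matters through the information matrices

$$J_i=U_i'U_i,\qquad J_*=U_0'U_0+V'V .$$

By the representation of George et al. [2006], the risk of $\hat p^h$ involves an unobserved statistic with information $J_*$. For Gaussian $h$ this causes little difficulty [Xu and Zhou, 2011, George et al., 2021]. For general $h$ and $d=1$, Mukherjee and Yano [2025] imitate the missing statistic by adding noise to units with $J_j\succeq J_*$. We call these units donors. Their method leaves a target without donors unshrunk. Sarkar et al. [2026] extend it to unknown fixed effects and scarce replication. Both papers treat scalar effects and prove upper bounds, at best of order $n^{-1/2}$ up to logarithms, against an oracle in a finite-dimensional family.

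For scalar effects, a unit either is a donor or is too noisy. For vector effects there is a third possibility: a unit may be precise enough in some directions and too noisy in others. This suggests our question. *Can a coalition of such units do the work of a donor?*

We prove three things.

1. A coalition yields an exactly unbiased KL risk estimate (KLRE) with variance $O(1/N)$, where $N$ is its size (Theorem 1). Covering every direction is essentially necessary for unbiasedness (Theorem 2).
2. A coalition of strength $\rho$ and size proportional to $n$ yields the regret exponent $\min\{1/(2-\rho),p/(p+d)\}$ against the unrestricted oracle $\hat p^g$ (Theorem 3).
3. If every unit has a direction with relative information at most $\rho$, this exponent cannot be improved, however precise the units are in the other directions (Theorem 4).

Several neighbouring problems are well understood. Nonparametric maximum likelihood estimates the marginal densities of the *observed* designs at a nearly parametric Hellinger rate under light tails [Saha and Guntuboyina, 2020, Jiang and Guntuboyina, 2021, Soloff et al., 2025]. Under a $p$-th moment condition, the exponent for Gaussian location mixtures is $p/(p+d)$ [Saha and Guntuboyina, 2020, Kim and Guntuboyina, 2020]. Kim and Sen [2026] obtain polynomial rates for recovering a scalar mixture at a lower noise level. Combining directions across units is classical in random coefficient regression [Beran et al., 1996, Hoderlein et al., 2010] and in noisy tomography [Butucea et al., 2007], and we use that Radon inversion when $\rho=0$. To our knowledge, the identity in Lemma 1 and the exponent $1/(2-\rho)$ are new.

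Sec. 2 represents the risk of shrinkage prdes. Sec. 3 gives the methodology and the main results. Sec. 4 discusses what remains open. The proofs are in the Appendix.

## 2 Shrinkage prdes and Their Risk

Throughout, $G$ and $\tilde G$ are independent standard normal vectors of the appropriate dimensions. Put $Z=(X_0',Y')'$ and $F=(U_0',V')'$, so that $Z\mid\gamma_0\sim N(F\gamma_0,I)$ and $F'F=J_*$. Let $f^h$ and $m^h$ be the densities of $Z$ and $X_0$ under the prior $h$. Then $\hat p^h=f^h/m^h$. The replicates of the target are predicted jointly.

Fix a positive definite $\bar J\succeq J_*$. Usually $\bar J=J_*$. Set

$$\theta_i=\bar J^{1/2}\gamma_i,\qquad A=F\bar J^{-1/2},\qquad W=\theta_0+G,$$

and let $q^g$ be the density of $W$. Since $\|A\|\le1$,

$$Z\stackrel d=AW+(I-AA')^{1/2}\tilde G. \tag{3}$$

For a positive density $q$ on $\mathbb R^d$, let $\hat p[q]$ be the conditional density of $y$ given $x$ when $W$ in (3) is drawn from $q$. In particular, $\hat p[q^h]=\hat p^h$. Define also

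$$\psi_h(w)=-\mathbb E\log\hat p^h\big(Aw+(I-AA')^{1/2}\tilde G\big)-\tfrac{\tilde K}{2}\log(2\pi e),$$

where $\hat p^h$ is viewed as a function of $z=(x,y)$.

**Proposition 1.** *Let $g$ have a finite second moment.*

*(a) For every proper prior $h$, $R(g,\hat p^h)=\mathbb E\psi_h(W)$. The function $\psi_h$ is smooth, and its derivatives of order $k\ge0$ are $O\big((1+|w|)^{\max(k,2)}\big)$.*

*(b) If $\hat q$ is a positive density that is independent of $Z$, then $\mathrm{Reg}(g,\hat p[\hat q])\le\mathbb E\,\mathrm{KL}(q^g\Vert\hat q)$.*

Both risk estimation and prediction would therefore be easy if we had independent copies of $W$. A donor supplies such a copy once noise is added to it. We now do without donors.

## 3 Proposed Methodology

### 3.1 Unbiased KL Risk Estimation

For a unit vector $\xi$ and $0\le\rho\le1$, define

$$S_\rho(\xi)=\big\{1\le j\le n:\ \bar J^{-1/2}J_j\bar J^{-1/2}\succeq\rho I+(1-\rho)\xi\xi'\big\}.$$

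A unit in this set has full precision along $\xi$ and a fraction $\rho$ of it in the other directions. For $\rho=1$ and $\bar J=J_*$ it is the set of donors.

**Definition.** A *$\rho$-coalition of size $N$* consists of distinct units $j_1,\dots,j_N$ and directions $\xi_1,\dots,\xi_N$ with $j_l\in S_\rho(\xi_l)$. The directions must be i.i.d. uniform on the sphere. The choice may use the covariates and auxiliary randomization, but not the responses.

In a fixed design, a coalition of size $\min_\xi|S_\rho(\xi)|$ always exists: draw the directions one by one and assign an unused unit to each. In a random design, the directions may come from the covariates themselves.

Let $\nu=\lfloor d/2\rfloor$. For odd $d$ put $\eta_l=\xi_l$. For even $d$ put $\eta_l=B_l^{1/2}\xi_l$, with independent $B_l\sim\mathrm{Beta}(d/2,1/2)$. In both cases $\eta_l$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^{2\nu+1}$.

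Suppose $\rho>0$ and let $v=1/\rho-1$. The least squares estimate of $\theta_{j_l}$ has covariance at most

$$\{\rho I+(1-\rho)\xi_l\xi_l'\}^{-1}=I+v(I-\xi_l\xi_l')\preceq I+v(I-\eta_l\eta_l').$$

Adding independent Gaussian noise to it, as Mukherjee and Yano [2025] do with donors, we obtain i.i.d. pairs $(\eta_l,T_l)$ with

$$T_l\mid\theta_{j_l},\eta_l\ \sim\ N\big(\theta_{j_l},\,I+v(I-\eta_l\eta_l')\big). \tag{4}$$

Each $T_l$ is noisier than $W$. On average, the excess noise is removed by the differential operator

$$\mathcal D_\eta=\sum_{k=0}^{\nu}\binom\nu k\frac{(-v)^k}{(2k-1)!!}\,(\eta'\nabla)^{2k},\qquad (-1)!!=1 .$$

**Lemma 1.** *Let $\eta$ be distributed as above, let $v\ge0$, and let $\zeta\mid\eta\sim N(0,v(I-\eta\eta'))$. If $\psi$ is smooth and its derivatives of order at most $2\nu$ have polynomial growth, then*

$$\mathbb E\,\mathcal D_\eta\psi(w+\zeta)=\psi(w)\qquad\text{for all }w\in\mathbb R^d.$$

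The lemma requires no analyticity. By contrast, only entire functions of a normal mean have unbiased estimates when the noise covariance is fixed and nonsingular [see Stefanski, 1989]. The lemma is a relative of the local inversion formula for the Radon transform in odd dimensions [Helgason, 1999]. The treatment of even $d$ is Hadamard's method of descent.

Our KLRE is

$$\hat R^h=\frac1N\sum_{l=1}^N\mathcal D_{\eta_l}\psi_h(T_l). \tag{5}$$

For $d=2$ or $3$, its summands are simply $\psi_h(T_l)-v\,\eta_l'\nabla^2\psi_h(T_l)\,\eta_l$.

**Theorem 1.** *Suppose there is a $\rho$-coalition of size $N\ge1$ with $\rho>0$, and that $g$ has a finite moment of order $4\nu$. Then, for every proper prior $h$,*

$$\mathbb E\hat R^h=R(g,\hat p^h),\qquad\mathrm{Var}(\hat R^h)\le C/N,$$

*where $C$ does not depend on $N$, $n$ or $U_1,\dots,U_n$.*

For $d\le3$ this is the fourth-moment condition of Mukherjee and Yano [2025]. Minimizing (5) over a fixed finite set of priors gives a prde whose risk is within $O(N^{-1/2})$ of the best in the set.

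The next result says when unbiased estimates exist at all. Recall that $b'J_j^{-1}b$ is the variance with which unit $j$ estimates its own contrast $b'\gamma_j$.

**Theorem 2.** *Let the design be fixed, with $J_*,J_1,\dots,J_n$ positive definite.*

*(a) If $\min_{j\ge1}b'J_j^{-1}b<b'J_*^{-1}b$ for every $b\ne0$, then a nonempty $\rho$-coalition exists for some $\rho>0$. Hence every proper Bayes prde has an unbiased KLRE.*

*(b) If $\min_{j\ge1}b'J_j^{-1}b>b'J_*^{-1}b$ for some $b$, then there is a two-point prior $h$ such that no statistic is unbiased for $R(g,\hat p^h)$ over all finite mixtures $g$ of possibly degenerate normal laws.*

Thus each contrast needs a sufficiently precise unit, but different contrasts may be served by different units.

### 3.2 EB prdes from a Coalition

We next apply Lemma 1 to a kernel. Fix $0<\varepsilon<1/d$ and an integer $s\ge8d(d+1)/\varepsilon$. Let $\mathsf k$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s-1$. Put

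$$t=n^{-\varepsilon/(8d)},\qquad \mathsf k_w(\cdot)=t^{-d}\,\mathsf k\big((\cdot-w)/t\big).$$

For $\rho>0$, let $r_n=n$ and

$$\tilde q(w)=\frac1N\sum_{l=1}^N\mathcal D_{\eta_l}\mathsf k_w(T_l). \tag{6}$$

For $\rho=0$, membership in $S_0(\xi_l)$ means that $\bar J^{1/2}\xi_l=U_{j_l}'a_l$ for some vector $a_l$ with $|a_l|\le1$. Adding noise to $a_l'X_{j_l}$ gives a scalar $T_l\sim N(\xi_l'\theta_{j_l},1)$. In this case let $r_n=(\log n)^4$ and use filtered back-projection:

$$\tilde q(w)=\frac1N\sum_{l=1}^N\frac{|\mathbb S^{d-1}|}{2(2\pi)^d}\int_{\mathbb R}|u|^{d-1}\,(\mathcal F\mathsf k_w)(u\xi_l)\,e^{iuT_l}\,du. \tag{7}$$

Here $\mathcal F\psi(\omega)=\int\psi(x)e^{-i\omega'x}dx$. If $N=0$, set $\tilde q=0$.

Let $q_0$ be the density proportional to $(1+|w|)^{-d-1}$. The proposed prde is $\hat p[\hat q]$, where

$$\hat q(w)\ \propto\ \tilde q(w)_+\,1\{|w|\le r_n\}+n^{-1}q_0(w). \tag{8}$$

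### 3.3 Asymptotic Properties

Fix $M>1$. For $2\le p<\infty$ let $\mathcal G_p=\{g:\mathbb E_g|\gamma|^p\le M\}$, and let $\mathcal G_\infty=\{g:\mathbb E_ge^{|\gamma|}\le M\}$. Define

$$\alpha(\rho,p)=\min\Big\{\frac1{2-\rho},\ \frac p{p+d}\Big\},\qquad\alpha(\rho,\infty)=\frac1{2-\rho}.$$

**Theorem 3.** *Let $0<\rho\le1$ and $2\le p\le\infty$, or let $\rho=0$ and $p=\infty$. Suppose that $n\ge3$, that $\|\bar J\|\le(\log n)^2$, and that there is a $\rho$-coalition of size $N\ge0$. Then*

$$\sup_{g\in\mathcal G_p}\mathrm{Reg}(g,\hat p[\hat q])\le C\,n^{\varepsilon}\,(N+1)^{-\alpha(\rho,p)},$$

*where $C$ depends only on $d,\rho,p,M,\varepsilon$ and the kernel.*

**Theorem 4.** *Fix a target design with $J_*\succ0$, and fix $0\le\rho<1$ and $2\le p\le\infty$. There is a constant $C$ such that, for all large $n$ and all designs with $\max_{j\ge1}\lambda_{\min}(J_*^{-1}J_j)\le\rho$,*

$$\mathrm{Reg}_n(\mathcal G_p)\ge n^{-\alpha(\rho,p)}e^{-C\sqrt{\log n}} .$$

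*For $p<\infty$, the bound with exponent $p/(p+d)$ holds with no condition on $J_1,\dots,J_n$.*

The exponent $1/(2-\rho)$ has a simple interpretation. Place a cluster of mass $\Delta$ at the centre of a hollow shell of random effects. Make the shell just wide enough that data with information $J_*$ can separate the cluster from it. Along its weak direction, every observed unit blurs the shell into the centre, which creates a background of order $\Delta^\rho$. The cluster is therefore undetectable unless $n\Delta^2/\Delta^\rho\gtrsim1$. Being wrong about its presence costs regret of order $\Delta$.

### 3.4 Minimax Rates in Three Classes of Designs

**Corollary 1.** *Fix a target design with $J_*\succ0$. Let $U_1,\dots,U_n$ be i.i.d., and let $\mathcal S$ be the support of $J_*^{-1/2}J_1J_*^{-1/2}$. Suppose that $\mathcal S$ is invariant under orthogonal conjugation, that every $Q\in\mathcal S$ has $\lambda_{\max}(Q)>1$, and that $\rho=\sup_{Q\in\mathcal S}\lambda_{\min}(Q)$ lies in $(0,1)$. Then, for $2\le p\le\infty$,*

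$$\mathrm{Reg}_n(\mathcal G_p)=n^{-\alpha(\rho,p)+o(1)} .$$

*The same holds when $J_*=I$ and $J_j=\rho I+(1-\rho)\xi_j\xi_j'$, with $0<\rho<1$ and i.i.d. uniform $\xi_j$.*

In the last design, every unit can serve as a target, with future information $I-J_j$, and none has a donor. For finite $p$, Theorems 3 and 4 show that $n$ donors give the exponent $p/(p+d)$. A coalition therefore matches the donors' exponent exactly when $\rho\ge1-d/p$. With two random effects and four moments, the threshold is $\rho=1/2$.

**Corollary 2.** *Fix a target design with $J_*\succ0$. Suppose the $J_j$ take finitely many fixed values, each with frequency bounded away from zero. Then $\mathrm{Reg}_n(\mathcal G_\infty)\le n^{-1+o(1)}$ if and only if one of these values dominates $J_*$.*

For example, let $J_*=I$, and let the two values be $\mathrm{diag}(4,0.8)$ and $\mathrm{diag}(0.8,4)$. There is no donor. However,

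$$\min_j\tfrac12\,\xi'\big(J_j-\tfrac12I\big)^{-1}\xi\le\tfrac14\big(\tfrac1{3.5}+\tfrac1{0.3}\big)<1$$

for every unit vector $\xi$, so there is a $\frac12$-coalition of size proportional to $n$. Risks can be estimated without bias at the root-$n$ rate, while the minimax regret over $\mathcal G_\infty$ lies between $n^{-5/6-o(1)}$ and $n^{-2/3+o(1)}$.

Finally, we let the target's design be random as well.

**Corollary 3.** *Let $K_i=K\ge1$, and let all entries of $U_0,\dots,U_n,V$ be i.i.d. standard normal. With the regret averaged over the covariates,*

$$\mathrm{Reg}_n(\mathcal G_\infty)=\begin{cases}n^{-1+o(1)},&K\ge d,\\ n^{-1/2+o(1)},&K<d.\end{cases}$$

## 4 Discussion and Future Work

With vector effects, estimating a predictive risk and attaining the optimal one make different demands on the design. For unbiased risk estimation in full-rank designs, each direction must be measured well by some unit. For nearly parametric regret, some units must measure all directions well, or nearly so.

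Our bounds determine exponents and leave the $n^{o(1)}$ factors open. They can also differ when the units that cover all directions are weaker than the best-conditioned units, as in the example after Corollary 2. We have no upper bound for $\rho=0$ with finite $p$. The least favourable priors have growing support, so Theorem 4 makes no claim about priors on a fixed compact set. It would also be useful to allow unknown fixed effects and variances, as Sarkar et al. [2026] do for scalar effects.

## 5 Appendix

The letters $c,C$ denote positive constants that may change from line to line. For nonnegative functions, $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. For probability laws we use $H^2\le\mathrm{KL}\le\chi^2$ and

$$\int\min(dP,dQ)\ge\tfrac12e^{-\mathrm{KL}(P\Vert Q)} \tag{9}$$

[Tsybakov, 2009, Sec. 2.4].

**Proof of Proposition 1.** (a) The risk formula follows from (3). For the growth bounds, note first that $e^{-C(1+|z|)^2}\le f^h(z)\le1$. Under the posterior given $Z=z$, the vector $D=F\gamma-z$ satisfies

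$$\mathbb E\big[e^{|D|^2/2}\mid z\big]\le1/f^h(z)\le e^{C(1+|z|)^2}.$$

By Markov's inequality, $\mathbb E[|D|^k\mid z]\le C_k(1+|z|)^k$.

Each ratio $\partial^\beta f^h/f^h$ is the posterior mean of a polynomial in $D$ of degree $|\beta|$. A derivative of $\log f^h$ of order $k\ge1$ is a linear combination of products of such ratios with total order $k$. It is therefore $O((1+|z|)^k)$. The same argument applies to $m^h$, and averaging over $\tilde G$ preserves these bounds.

(b) Condition on $\hat q$, and let $\hat f$ be the density of (3) when $W\sim\hat q$. This density exists because the matrix $(A,(I-AA')^{1/2})$ has full row rank. By the chain rule, the regret is at most $\mathrm{KL}(f^g\Vert\hat f)$. By data processing, this is at most $\mathrm{KL}(q^g\Vert\hat q)$. ∎

**Proof of Lemma 1.** The case $v=0$ is trivial. First take $\psi(w)=e^{i\omega'w}$ with $\omega\ne0$. Put $x=v|\omega|^2/2$ and $b=(\eta'\omega)^2/|\omega|^2$, so that $b\sim\mathrm{Beta}(1/2,\nu)$. Since $(2k-1)!!=2^k\Gamma(k+\frac12)/\Gamma(\frac12)$, we have $\mathbb E\mathcal D_\eta\psi(w+\zeta)=\psi(w)\Phi(x)$, where

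$$\Phi(x)=\sum_{k=0}^\nu\binom\nu k\frac{\Gamma(\frac12)}{\Gamma(k+\frac12)}\,\mathbb E\big[(xb)^ke^{-x(1-b)}\big].$$

Substituting $y=xb$ in the Beta integral gives

$$\frac{x^{\nu-1/2}}{\Gamma(\nu+\frac12)}\,\Phi(x)=\sum_{k=0}^\nu\binom\nu k\int_0^x\frac{y^{k-1/2}}{\Gamma(k+\frac12)}\cdot\frac{(x-y)^{\nu-1}e^{-(x-y)}}{\Gamma(\nu)}\,dy .$$

The right side is a sum of convolutions. Its Laplace transform at $\lambda>0$ is

$$\sum_{k=0}^\nu\binom\nu k\lambda^{-k-1/2}(1+\lambda)^{-\nu}=\lambda^{-\nu-1/2}.$$

This is also the transform of $x^{\nu-1/2}/\Gamma(\nu+\frac12)$. Hence $\Phi\equiv1$.

Fourier inversion now proves the lemma for smooth $\psi$ with compact support. For general $\psi$, take a smooth compactly supported $\chi$ equal to one near the origin, apply the result to $\psi(\cdot)\chi(\cdot/r)$, and let $r\to\infty$. Polynomial growth justifies dominated convergence. ∎

**Proof of Theorem 1.** By (4), $(\eta_l,T_l)$ has the law of $(\eta,W+\zeta)$, with $W$ independent of $(\eta,\zeta)$. By Proposition 1(a), $|\mathcal D_\eta\psi_h(w)|\le C(1+|w|)^{2\nu}$. The summands in (5) are therefore i.i.d. with finite variance. Applying Lemma 1 conditionally on $W$ shows that their mean is $\mathbb E\psi_h(W)=R(g,\hat p^h)$. ∎

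**Proof of Theorem 2.** Reparametrize so that $\bar J=J_*=I$.

(a) By compactness of the sphere, $\max_\xi\min_j\xi'J_j^{-1}\xi<1$. So for small $\rho\in(0,1)$, all $J_j-\rho I$ are positive definite and

$$\max_\xi\min_j\ \xi'(J_j-\rho I)^{-1}\xi\le1 .$$

For a minimizing $j$ this gives $J_j-\rho I\succeq\xi\xi'$. Hence every $S_\rho(\xi)$ is nonempty.

(b) The vectors $b$ in the hypothesis form an open cone. We may therefore choose a unit vector $\xi$ in this cone with $V\xi\ne0$. Let $h=(\delta_\xi+\delta_{-\xi})/2$, and for $u\in\mathbb R$ let $g_u=N(u\xi,\tau(I-\xi\xi'))$.

Under $g_u$, the vector $X_j$ is normal with mean $uU_j\xi$ and covariance free of $u$. Its Fisher information for $u$ is

$$\min_{b\perp\xi}\big\{|U_j(\xi+b)|^2+|b|^2/\tau\big\}.$$

For $j=0$ this is at most $1-|V\xi|^2<1$. For $j\ge1$ it tends to $1/(\xi'J_j^{-1}\xi)<1$ as $\tau\to\infty$. Fix $\tau$ and $\kappa\in(0,1)$ such that all these informations are at most $\kappa$. Then each $X_j$ can be simulated from a single $N(u,1/\kappa)$ variable.

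Let $\mathcal E$ be the linear space of functions $u\mapsto\mathbb Ea(u+\kappa^{-1/2}G)$, where the expectation converges absolutely for every $u$. It contains all polynomials. It also contains $u\mapsto\mathbb E_{g_u}a(X_j)$ whenever $a(X_j)$ is integrable for all $u$.

Suppose that $\hat R$ is unbiased. Apply unbiasedness to $g=(1-\lambda)g_0+\lambda g_u$ and compare the coefficients of $\lambda$. With $a_j=\mathbb E_{g_0}[\hat R\mid X_j]$, this gives

$$R(g_u,\hat p^h)=\text{const}+\sum_{j=0}^n\mathbb E_{g_u}a_j(X_j).$$

So $u\mapsto R(g_u,\hat p^h)$ belongs to $\mathcal E$. On the other hand,

$$-\log\hat p^h(y\mid x)=\text{const}+|y|^2/2+\log\cosh(x'U_0\xi)-\log\cosh(z'F\xi).$$

Under $g_u$, the mean of $|Y|^2$ is a polynomial in $u$, and $Z'F\xi\sim N(u,1)$. Hence $u\mapsto\mathbb E\log\cosh(u+G)$ belongs to $\mathcal E$.

Every member of $\mathcal E$ has the form $\mathbb E\tilde a(u+G)$, where $\tilde a=a*N(0,\kappa^{-1}-1)$ is entire. Completeness of the normal location family gives $\tilde a=\log\cosh$ on $\mathbb R$. Then $e^{\tilde a}=\cosh$ on $\mathbb C$, which is impossible because $\cosh$ has zeros. ∎

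**Proof of Theorem 3.** Write $q=q^g$ and $e(w)=\tilde q(w)-\mathbb E\tilde q(w)$. The summands in (6) are bounded by $Ct^{-2d}1\{|T_l-w|\le1\}$. Those in (7) are bounded by $Ct^{-d}$.

*Step 1: reduction to Hellinger distance.* The normalizing constant in (8) is at most $n^C$, so $q/\hat q\le n^C(1+|w|)^{d+1}$. For $x\ge0$,

$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2 .$$

Apply this with $x=q/\hat q$, and note that $(\sqrt q-\sqrt{\hat q})^2\le q$ wherever $q>\hat q$. We get

$$\mathrm{KL}(q\Vert\hat q)\le C(\log n)H^2(q,\hat q)+C\int_{|w|>n}q\log|w|\le C(\log n)H^2(q,\hat q)+C/n, \tag{10}$$

because $\mathbb E|W|^2\le C(\log n)^2$. With Proposition 1(b), this settles $N=0$. From now on let $N\ge1$.

*Step 2: bias and truncation.* We have $\mathbb E\tilde q(w)=\mathbb E\,\mathsf k_w(W)$. For (6) this is Lemma 1. For (7) it is Fourier inversion in polar coordinates, since $(\xi_l,T_l)$ has the law of $(\xi,\xi'W)$. The derivatives of $q$ of order $s$ are bounded uniformly in $g$. Taylor's theorem therefore gives

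$$|\mathbb E\tilde q(w)-q(w)|\le Ct^s\le Cn^{-d-1}.$$

Also, $\mathbb P(|W|>r_n)\le C/n$. Normalizing a nonnegative function at most doubles its distance $H$ from a density. Finally, $|\sqrt{x_+}-\sqrt{y_+}|^2\le|x-y|$ and

$$\big(\sqrt{(q+e)_+}-\sqrt q\big)^2\le\min\{|e|,\,e^2/q\}.$$

Together these facts give

$$\mathbb EH^2(q,\hat q)\le\frac Cn+C\int_{|w|\le r_n}\min\big\{\mathbb E|e|,\ \mathbb Ee^2/q\big\}\,dw. \tag{11}$$

If $\rho=0$, the integral is at most $Cr_n^dt^{-d}N^{-1/2}$, which proves the theorem in that case.

*Step 3: the local noise level.* Let $\rho>0$, and put

$$P(w)=\mathbb P(|T_1-w|\le1),\qquad\mu(w)=\mathbb Ee^{-|w-\theta_0|}.$$

The covariance in (4) lies between $I$ and $I/\rho$. So for $0<a<\rho$,

$$P(w)\le C\,\mathbb Ee^{-\rho|w-\theta_0|^2/2+|w-\theta_0|}\le C_a\,\mathbb E\big[e^{-a|w-\theta_0|^2/2}\,e^{-(1-a)|w-\theta_0|}\big].$$

Hölder's inequality and $q\le C\mu$ now give

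$$P\le Cq^a\mu^{1-a}\le C\mu. \tag{12}$$

The integrand in (11) is at most

$$Ct^{-4d}\min\big\{P,\ (P/N)^{1/2},\ P/(Nq)\big\}.$$

Let $\alpha_1=1/(2-a)\in(1/2,1)$. Take the geometric mean of the last two entries, with weights $2-2\alpha_1$ and $2\alpha_1-1$. By (12), it satisfies

$$(P/N)^{\alpha_1}q^{1-2\alpha_1}\le CN^{-\alpha_1}q^{1-(2-a)\alpha_1}\mu^{(1-a)\alpha_1}=C\mu\,(N\mu)^{-\alpha_1}.$$

The first entry is at most $C\mu$. Hence the minimum is at most $CN^{-\alpha}\mu^{1-\alpha}$ for every $0\le\alpha\le\alpha_1$.

*Step 4: integration.* Take $\alpha=\alpha(\rho,p)-\varepsilon/4>0$, and take $a$ so close to $\rho$ that $\alpha_1\ge\alpha$. If $p=\infty$, replace $p$ below by a finite number with $p/(p+d)>\alpha$. Then $p(1-\alpha)/\alpha>d$, and

$$\int\mu^{1-\alpha}\le\Big(\int(1+|w|)^p\mu\Big)^{1-\alpha}\Big(\int(1+|w|)^{-p(1-\alpha)/\alpha}\Big)^{\alpha}\le C(\log n)^p .$$

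Since $t^{-4d}=n^{\varepsilon/2}$ and $N\le n$, the theorem follows from (10), (11) and Proposition 1(b). ∎

We state the main step of the lower bound in a form that also serves Corollary 3.

**Lemma 2.** *Fix $\underline J\succ0$, $\rho,\rho_0\in[0,1)$ and $2\le p\le\infty$. For all large $n$ there are $g_0,g_1\in\mathcal G_p$, not depending on the design, with the following property. If*

$$J_*\succeq\underline J,\qquad\lambda_{\min}(\underline J^{-1}J_0)\le\rho_0,\qquad\max_{j\ge1}\lambda_{\min}(\underline J^{-1}J_j)\le\rho,$$

*then every prde satisfies $\mathrm{Reg}(g_0,\hat p)+\mathrm{Reg}(g_1,\hat p)\ge n^{-1/(2-\rho)}e^{-C\sqrt{\log n}}$.*

**Proof of Lemma 2.** Work in the coordinates $\theta=\underline J^{1/2}\gamma$, transforming the covariates accordingly, and let $\kappa=\|\underline J^{-1/2}\|$. Take a large $r$ and a point $a$ with $|a|=r$. Let $\pi_B$ be uniform on the ball $|\theta-a|\le1$, and let $\pi_S$ be uniform on the shell $r-1\le|\theta-a|\le r+1$. With $\tau=e^{-4\kappa r}$ and $\Delta=e^{-(r-4)^2/2}$, define

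$$g_0=(1-\tau)\delta_0+\tau\pi_S,\qquad g_1=(1-\Delta)g_0+\Delta\pi_B .$$

On their supports $|\gamma|\le\kappa(2r+1)$. Hence both priors lie in $\mathcal G_p$ for large $r$.

*Step 1: the past data cannot distinguish the priors.* Fix $j\ge1$, and write $m_j^\pi$ for the density of $X_j$ under a prior $\pi$. Choose a unit vector $b$ with $|U_jb|^2\le\rho$. The shell contains the two translates of the ball by $\pm rb$. Moreover,

$$\tfrac12\{\phi(x-u)+\phi(x+u)\}\ge e^{-|u|^2/2}\phi(x).$$

Taking $u=rU_jb$ gives the pointwise bound $m_j^{g_0}\ge c\,\tau r^{-d}e^{-\rho r^2/2}\,m_j^{\pi_B}$. Consequently,

$$\chi^2(m_j^{g_1}\Vert m_j^{g_0})\le\Delta^2\int\frac{(m_j^{\pi_B})^2}{m_j^{g_0}}\le e^{-(2-\rho)r^2/2+C_1r}. \tag{13}$$

Choose $r=\{2\log n/(2-\rho)\}^{1/2}+2C_1$. Then (13) is at most $1/n$, and

$$\Delta\ge n^{-1/(2-\rho)}e^{-C\sqrt{\log n}}.$$

By (9), the two laws of $(X_1,\dots,X_n)$ have overlap at least $1/(2e)$. For the target, (13) holds with $\rho_0$ in place of $\rho$. Since $\rho_0<1$, it gives $H^2(m^{g_0},m^{g_1})=o(\Delta)$.

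*Step 2: the target's full record separates the ball from the shell.* The least squares estimate $\hat\theta$ based on $Z$ has covariance at most $I$. Let $E=\{|\hat\theta-a|\le2\}$. Then

$$\mathbb P_{g_1}(E)\ge\Delta\,\mathbb P(|G|\le1),\qquad\mathbb P_{g_0}(E)\le\mathbb P(|G|\ge r-3)=o(\Delta).$$

Hence $H(f^{g_0},f^{g_1})\ge c\sqrt\Delta$.

*Step 3: conclusion.* Fix the values of $X_1,\dots,X_n$, so that $\hat p$ is a conditional density of $Y$ given $X_0$. Its regret under $g_k$ is $D_k=\mathrm{KL}(f^{g_k}\Vert m^{g_k}\hat p)$. Since $H(m^{g_0}\hat p,m^{g_1}\hat p)=H(m^{g_0},m^{g_1})$, the triangle inequality gives

$$c\sqrt\Delta\le\sqrt{D_0}+H(m^{g_0},m^{g_1})+\sqrt{D_1}.$$

Thus $D_0+D_1\ge c\Delta$ for large $n$. Integrating against the minimum of the two laws of $(X_1,\dots,X_n)$ completes the proof. ∎

**Proof of Theorem 4.** Since $V\ne0$, we have $\lambda_{\min}(J_*^{-1}J_0)<1$. Lemma 2 with $\underline J=J_*$ gives the exponent $1/(2-\rho)$.

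It remains to obtain the exponent $p/(p+d)$ for finite $p$. Let $r=n^{1/(p+d)}$, and let $a_1,\dots,a_L$ be the nonzero points of $(\log n)\mathbb Z^d$ with norm at most $r$. Then

$$L/n\asymp n^{-p/(p+d)}(\log n)^{-d}.$$

Fix a unit vector $b$ with $Vb\ne0$. For $\sigma\in\{0,1\}^L$ put

$$g_\sigma=(1-L/n)\,\delta_0+n^{-1}\sum_{k=1}^L\delta_{a_k+\sigma_kb}.$$

Its $p$-th moment is at most $(r+1)^pL/n\to0$, so $g_\sigma\in\mathcal G_p$ for large $n$.

Draw $\sigma$ uniformly, and let $\ell_i\in\{0,\dots,L\}$ label the mixture component of unit $i$. The average regret of any prde is at least the mutual information $\mathrm I(\sigma;Y\mid\boldsymbol X)$. By the chain rule,

$$\mathrm I(\sigma;Y\mid\boldsymbol X)\ge\mathrm I(\sigma;Y\mid\boldsymbol X,\ell_0)-\mathrm{Ent}(\ell_0\mid Z),$$

where $\mathrm{Ent}$ denotes Shannon entropy. As $J_*\succ0$, the label $\ell_0$ can be recovered from $Z$ with error probability at most $Ce^{-c(\log n)^2}$. By Fano's inequality, the entropy term is $o(1/n)$.

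Given $(\sigma,\ell_0)$, the vector $Y$ is independent of $\boldsymbol X$ and of the other labels. Since conditioning reduces differential entropy,

$$\mathrm I(\sigma;Y\mid\boldsymbol X,\ell_0)\ge\mathrm I(\sigma;Y\mid\boldsymbol X,\ell_0,\dots,\ell_n).$$

With probability $(L/n)(1-1/n)^n$, the label $\ell_0$ is nonzero and is shared by no other unit. Given such labels, the information equals $I_0$, the value of $\mathrm I(\sigma_1;Y\mid X_0)$ in the model $\gamma_0=\sigma_1b$. This constant is positive, because $Vb\ne0$ and the posterior of $\sigma_1$ given $X_0$ is nondegenerate. The average regret is therefore at least $cL/n$. ∎

Both lower bounds are averages over priors that do not depend on $U_1,\dots,U_n$. They therefore remain valid when these covariates are random.

**Proof of Corollary 1.** The lower bound is Theorem 4. For the upper bound, take $\bar J=J_*$, fix $\rho'\in(0,\rho)$, and choose $Q\in\mathcal S$ with $\lambda_{\min}(Q)>\rho'$.

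For each $\xi$, some conjugate $Q_\xi\in\mathcal S$ of $Q$ has $\xi$ as a leading eigenvector. Then $Q_\xi\succ\rho'I+(1-\rho')\xi\xi'$. This strict inequality persists on a product of neighbourhoods of $Q_\xi$ and $\xi$, and the first neighbourhood has positive probability. Cover the sphere by finitely many of the second neighbourhoods. Hoeffding's inequality gives $\min_\xi|S_{\rho'}(\xi)|\ge cn$ with probability at least $1-Ce^{-cn}$. Apply Theorem 3, with $N=0$ on the exceptional event, and let $\rho'\uparrow\rho$ and $\varepsilon\downarrow0$.

In the second design, the $n$ units with their own directions $\xi_j$ form a $\rho$-coalition. ∎

**Proof of Corollary 2.** If some value dominates $J_*$, apply Theorem 3 with $\rho=1$. Otherwise $\max_{j\ge1}\lambda_{\min}(J_*^{-1}J_j)$ is a constant below one, and Theorem 4 applies. ∎

**Proof of Corollary 3.** *Upper bounds.* Condition on the target design. The variable $\tau=\operatorname{tr}J_*$ is chi-squared. If $\tau>(\log n)^2$, predict by $\phi$. The regret is then at most $C\tau$, so this event contributes $o(1/n)$. Now let $\tau\le(\log n)^2$.

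If $K<d$, take $\bar J=\tau I$, and select the units whose first covariate row $u_j$ has $|u_j|^2\ge\tau$. Given the norms $|u_j|$, these units form a $0$-coalition with directions $u_j/|u_j|$. Each unit is selected with probability $\pi_*=\mathbb P(\chi_d^2\ge\tau)\ge e^{-\tau/2}$.

If $K\ge d$, take $\bar J=J_*$ and select the donors, which form a $1$-coalition. The Wishart density is proportional to $(\det J)^{(K-d-1)/2}e^{-\operatorname{tr}J/2}$. Integrating it over $J_*+I\preceq J\preceq J_*+2I$ shows that the selection probability satisfies $\pi_*\ge c(2+\tau)^{-d/2}e^{-\tau/2}$.

In both cases $N\sim\mathrm{Bin}(n,\pi_*)$, so $\mathbb E(N+1)^{-\alpha}\le(n\pi_*)^{-\alpha}$ for $0<\alpha\le1$. Moreover,

$$\mathbb E\big[e^{\tau/2}1\{\tau\le(\log n)^2\}\big]\le(\log n)^C$$

for large $n$. Theorem 3 now gives both upper bounds.

*Lower bounds.* If $K<d$, restrict the priors to the first $K+1$ coordinates. On this subspace every $J_i$ is singular, while $J_*\succeq I$ with a fixed positive probability. On that event, apply Lemma 2 in dimension $K+1$ with $\underline J=I$ and $\rho=\rho_0=0$.

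If $K\ge d$, compare the point masses at $0$ and at $b/\sqrt n$, for a unit vector $b$. The two laws of the past data and covariates have KL divergence at most $K$. The corresponding predictive laws, $N(0,I)$ and $N(Vb/\sqrt n,I)$, satisfy $H^2\ge c/n$ whenever $|Vb|\ge1$. Since $V$ is independent of the past, (9) and the triangle inequality give $\mathrm{Reg}_n(\mathcal G_\infty)\ge c/n$. ∎
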